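# On the behavior of the dual network exterior point simplex algorithm from an arbitrary starting tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual network exterior point simplex algorithm (DNEPSA) solves the uncapacitated minimum cost network flow problem from any dual feasible tree. We study how much a good choice of that tree can help. We construct nondegenerate planar networks with $n$ nodes on which every starting tree with $k\ge1$ arcs outside the optimal tree needs at least $2^{k/2-10}$ iterations. For every $t\ge 1$, only a fraction $O(nt\,2^{-n/2})$ of their starting trees need at most $t$ iterations. Moreover, every strongly connected, nondegenerate integer instance can be extended by $O(nL)$ nodes and arcs so that each starting tree either needs a number of iterations exponential in $L$, or already gives the optimal dual solution of the instance by rounding. Finally, on nondegenerate instances with generic costs, DNEPSA never needs more than $n^32^n$ iterations. Its worst case on such instances is therefore $2^{\Theta(n)}$.

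**Keywords.** Network flows, exterior point simplex algorithm, lower bounds, starting solutions.

**Mathematics Subject Classification.** 90C27, 90C35, 90C60, 65K05.

## 1. Introduction

The minimum cost network flow problem (MCNFP) asks for the cheapest way to meet given demands from given supplies in a directed network. The behavior of simplex-type algorithms on it depends heavily on the pivot rule. Zadeh [14] gave exponential examples for several classical methods, whereas suitable dual network simplex rules are polynomial [10].

Exterior point algorithms, surveyed in [12], may pass through trees that are neither primal nor dual feasible. Geranis, Paparrizos and Sifaleras [5] proved the correctness of one of them, DNEPSA. They estimated by regression that it takes $O(n\log m)$ iterations on random networks with $n$ nodes and $m$ arcs, and they asked for a rigorous analysis. Their termination proof bounds the number of iterations by the number of spanning trees, which can be $2^{\Theta(n\log n)}$.

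The algorithm leaves its starting tree unspecified. For that purpose, [5] refers to the procedure of [6] and to that of [7], which aims at a tree closer to the optimum. A bad example with one prescribed start would leave open whether a better starting procedure makes DNEPSA polynomial. In this paper we treat all starts at once.

(i) We give planar networks on which every start with $k\ge1$ non-optimal arcs needs at least $2^{k/2-10}$ iterations. Almost all of their starts need at least $2^{n/2}/n^2$ iterations (Theorem 5.3).

(ii) Suppose that a starting procedure always leaves DNEPSA a number of iterations polynomial in the number of nodes. Then one call to it, followed by rounding, solves the dual of any strongly connected, nondegenerate MCNFP with integer data. If the costs are bounded by $C$, the call is made on a network with $O(n\log(nC))$ additional nodes and arcs (Theorem 6.1).

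(iii) On nondegenerate instances with generic costs, no start needs more than $n^32^n$ iterations, and the few best starts are always fast (Theorems 7.1 and 7.3). Thus an exception for nearly optimal starts is unavoidable.

Our gadget doubles the work with two nodes and four arcs. This pattern comes from the counting gadget of Disser and Skutella [4], which simplifies Zadeh's networks, and the growth rate $2^{n/2}$ is theirs and Zadeh's. In the dual space it is a repeated folding, a device also familiar from [2]. We add one arc per level, which confines all dual feasible vectors, and we bound the progress of a single iteration from any tree.

The exponential examples for networks [4, 14], for parametric linear programming [9], and for an exterior point method on general linear programs [11] concern a designated start. Black [3] defeats every choice of shadow on a general polytope, also from a designated vertex. Parker *et al.* [13] compare the work required by particular warm starts of the dual simplex method. On the Klee–Minty cube [8] most starts are bad, because they lie on one long run of a memoryless rule. That argument does not apply to DNEPSA, which builds its direction from the starting tree, so that a restart need not continue the earlier run. To our knowledge, bounds such as (i) and (ii) have not been published for an exterior point algorithm.

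Section 2 fixes the notation and Section 3 recalls the algorithm. Section 4 introduces the gadget and bounds the length of a step. Sections 5 and 6 contain the lower bounds and Section 7 the upper bounds. Section 8 lists what remains open.

## 2. Problem statement and notation

Let $G=(N,A)$ be a directed network with $n\ge2$ nodes, $m$ arcs, costs $c_{ij}$, and supplies $b_i$ that sum to zero. We write $b(X)=\sum_{i\in X}b_i$. The uncapacitated MCNFP is

$$\min c^Tx\quad\text{s.t.}\quad \sum_{(i,j)\in A}x_{ij}-\sum_{(j,i)\in A}x_{ji}=b_i\ \ (i\in N),\qquad x\ge0 .$$

Its dual maximizes $b^Tw$ subject to

$$s_{ij}(w)=c_{ij}-w_i+w_j\ge0,\qquad (i,j)\in A .$$

An arc is *tight* at $w$ if its reduced cost $s_{ij}(w)$ is zero. Potentials are normalized to vanish at a fixed root, and we also write $w(i)$ for $w_i$. Throughout the paper we assume:

* **(A1)** $G$ is strongly connected and has no directed cycle of negative cost.
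* **(A2)** $b(X)\ne0$ for every nonempty proper subset $X$ of $N$.

Strong connectivity is usually obtained by adding expensive arcs [1]. Assumption (A2) is primal nondegeneracy: the flow of a spanning tree is nonzero on all of its arcs. Together the two assumptions imply that the dual has a unique optimal solution $w^*$.

For a spanning tree $T$, let $w^{[T]}$ be the vector at which all arcs of $T$ are tight. We call $T$ a *start* if $w^{[T]}$ is dual feasible. All logarithms have base 2.

## 3. Algorithm description

We state DNEPSA [5] in terms of node potentials.

**Step 0 (Initializations).** Take a start $T$. For the current tree, with flow $x$, let $I_-$ and $I_+$ be the sets of its arcs with negative and positive flow. Put $w=w^{[T]}$. Define the integer vector $\pi$, zero at the root, by

$$\pi_j-\pi_i=1\ \text{ for }(i,j)\in I_-,\qquad \pi_j-\pi_i=0\ \text{ for }(i,j)\in I_+ ,$$

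and put $d_{ij}=\pi_j-\pi_i$ for all arcs. A nonbasic arc $(i,j)$ closes a cycle with the tree. Then $d_{ij}$ is the number of arcs of $I_-$ on the cycle that are oriented against $(i,j)$, minus the number oriented along it. Thus $d$ is the direction vector (3.4) of [5].

**Step 1 (Test of optimality).** If $I_-=\emptyset$, stop.

**Step 2 (Choice of entering arc).** Choose an arc $(g,h)$ that attains

$$\alpha=\min\{s_{ij}(w)/(-d_{ij}) : s_{ij}(w)\ge0,\ d_{ij}<0\}.$$

**Step 3 (Choice of leaving arc).** Send flow around the cycle of $(g,h)$, in the direction of this arc, until the flow on some tree arc becomes zero. Let $\theta$ be the amount sent.

**Step 4 (Pivoting).** Replace that tree arc by $(g,h)$, update all quantities, and return to Step 1.

Ties may be broken arbitrarily. Let $\nu=\nu(T)$ be the number of iterations from the start $T$. Let $w^t,\pi^t,\alpha_t$ be the quantities used in iteration $t$, and put $\alpha_0=0$.

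The following theorem is essentially contained in Section 4 of [5]. We include a proof that allows ties.

**Theorem 3.1.** *The algorithm terminates, no arc ever joins $I_-$, and $\alpha_0\le\alpha_1\le\dots\le\alpha_\nu$. The formula*

$$y(\alpha)=w^t+\alpha\pi^t,\qquad \alpha_{t-1}\le\alpha\le\alpha_t,$$

*defines a continuous path of dual feasible vectors from $w^{[T]}$ to $w^*$, along which $b^Ty$ increases. On the interval of iteration $t$, the arcs of $I_+$ are tight at $y(\alpha)$ and the arcs of $I_-$ have reduced cost $\alpha$.*

*Proof.* We have $s_{ij}(w^t+\alpha\pi^t)=s_{ij}(w^t)+\alpha d_{ij}$, which gives the last statement.

Suppose that $w^t+\alpha_{t-1}\pi^t$ is dual feasible, as it is for $t=1$. Since $\pi^t$ is not constant, (A1) provides an arc with $d_{ij}<0$. Every such arc satisfies $s_{ij}(w^t)\ge-\alpha_{t-1}d_{ij}\ge0$. Hence $\alpha_t$ is defined, $\alpha_t\ge\alpha_{t-1}$, and feasibility holds up to $\alpha_t$.

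Since $d_{gh}<0$, some arc of $I_-$ on the cycle is oriented along $(g,h)$. So $\theta$ is finite, and it is positive by (A2). No flow changes sign in Step 3. By (A2), the remaining tree arcs therefore stay in their sets, while $(g,h)$ joins $I_+$. As $(g,h)$ is tight at $y(\alpha_t)$, we obtain $w^{t+1}+\alpha_t\pi^{t+1}=y(\alpha_t)$.

Finally, $b^T\pi^t=-\sum_{I_-}x_{ij}>0$. This quantity depends only on the tree and decreases by $\theta|d_{gh}|$ at each pivot, so no tree is repeated. At termination $\pi=0$, and the tree is both primal and dual feasible. □

Let $\rho(T)\le\nu(T)$ be the number of distinct positive values among $\alpha_1,\dots,\alpha_\nu$. We prove our lower bounds for $\rho$, so they do not rely on ties or stalling.

Call the costs *generic* if the numbers $|c(Z)|/q$ are nonzero and never coincide for different cycles $Z$. Here $c(Z)$ is the signed cost of a cycle of the underlying graph, and $q\in\{1,\dots,n-1\}$. This condition excludes finitely many hyperplanes.

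For generic costs, $\rho=\nu$. Indeed, each $\alpha_t$ is one of these numbers, so $\alpha_t>0$, and $\alpha_{t+1}=\alpha_t$ would force the arc that has just left to enter again. If it left from $I_-$, it is not tight at $y(\alpha_t)$. If it left from $I_+$, its new $d$-value is $-d_{gh}>0$.

## 4. Mathematical proof of the step bound

Fix an integer $L\ge1$ and put

$$r_k=3L\,2^{L-k}\quad(0\le k\le L),\qquad \delta=1/10 .$$

A *ladder* on two nodes $u_0,v_0$ consists of new nodes $u_k,v_k$ for $k=1,\dots,L$, and of the following arcs of *level* $k$:

* four *links* $(u_{k-1},u_k)$, $(v_{k-1},u_k)$, $(v_k,u_{k-1})$, $(v_k,v_{k-1})$, each of cost $r_k$;
* one *rung* $(u_k,v_k)$, of cost $2r_k+k$.

No other arcs meet the new nodes. We call $u_k,v_k$ the nodes of level $k$.

**Convention.** In all our constructions, each arc cost may be increased by an arbitrary amount in $[0,\delta]$. The results thus hold both for the stated integer costs and for generic costs near them.

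For a vector $y$, the *gap* of level $k$ is $\gamma_k=y(u_k)-y(v_k)$. In this section we assume:

* **(L1)** For $k\ge1$, we have $b(u_k)<0<b(v_k)$. Both $|b(u_k)|$ and $|b(v_k)|$ exceed the sum of $|b|$ over the ladder nodes of levels greater than $k$.
* **(L2)** Every dual feasible vector satisfies $|\gamma_0|\le2r_0$.

The first theorem describes how a ladder restricts dual feasible vectors.

**Theorem 4.1.** *Let $y$ be dual feasible and $1\le k\le L$.*

*(a) We have $|\gamma_{k-1}|-2r_k-2\delta\le\gamma_k\le2r_k+k+\delta$.*

*(b) Every arc of level $k$ has reduced cost at most $5r_k$.*

*(c) If two links $(a,u_k)$ and $(v_k,a')$ of level $k$ are tight, then $\gamma_k\le y(a)-y(a')-2r_k$, and the rung of level $k$ is not tight.*

*Proof.* For both nodes $a$ of level $k-1$, the links give $y(u_k)\ge y(a)-r_k-\delta$ and $y(v_k)\le y(a)+r_k+\delta$. This proves the lower bound in (a), and the rung gives the upper bound.

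Every arc of level $k$ lies on a directed triangle $a\to u_k\to v_k\to a$. The three reduced costs are nonnegative, and they sum to at most $4r_k+k+3\delta\le5r_k$. This proves (b).

The inequality in (c) follows from the two tightness equations. By (a) and (L2), $|\gamma_{k-1}|\le4r_k+k-1+\delta$. Hence $\gamma_k\le2r_k+k-1+\delta$, which is less than the cost of the rung. □

Now fix an iteration of DNEPSA from any start. Call level $k\ge1$ *closed* if $I_+$ contains a level-$k$ link entering $u_k$ and a level-$k$ link leaving $v_k$. The next theorem shows that the levels beyond the last negative flow are closed.

**Theorem 4.2.** *If $I_-$ contains neither the rung of level $k$ nor an arc of a higher level of the ladder, then level $k$ is closed.*

*Proof.* We use downward induction on $k$. By induction, all levels above $k$ are closed. By Theorem 4.1(c), their rungs are not in $I_+$, so these rungs carry no flow. Their links carry nonnegative flow.

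Let $U=\{u_i:i>k\}$ and $V=\{v_i:i>k\}$. Only rungs leave $U$, and only rungs enter $V$. Therefore

$$x(v_k,u_{k+1})\le|b(U)|,\qquad x(v_{k+1},u_k)\le b(V).$$

For $k=L$, the terms involving level $L+1$ are zero. By conservation at $u_k$ and by (L1), the total flow on the two level-$k$ links entering $u_k$ is

$$|b(u_k)|+x(u_k,v_k)+x(u_k,u_{k+1})-x(v_{k+1},u_k)\ \ge\ |b(u_k)|-b(V)>0 .$$

Similarly, the total flow on the two level-$k$ links leaving $v_k$ is

$$b(v_k)+x(u_k,v_k)+x(v_{k+1},v_k)-x(v_k,u_{k+1})\ \ge\ b(v_k)-|b(U)|>0 .$$

Each of the two pairs thus contains an arc of $I_+$. □

During the iteration, the gap $\gamma_k$ of $y(\alpha)$ is an affine function of $\alpha$ with integer slope $\tau_k=\pi(u_k)-\pi(v_k)$. Both lower bounds rest on the following theorem.

**Theorem 4.3.** *If, in iteration $t$, the ladder contains an arc of $I_-$ or $\tau_0\neq0$, then $\alpha_t-\alpha_{t-1}\le15L$.*

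*Proof.* We first find $j\ge0$ such that $\tau_j\ne0$ and all levels above $j$ are closed. If the ladder has no arc of $I_-$, Theorem 4.2 allows us to take $j=0$. Otherwise, let $k$ be the highest level with such an arc.

* *Case 1: the rung of level $k$ is in $I_-$.* Then $\tau_k=-1$, and the higher levels are closed by Theorem 4.2. Take $j=k$.
* *Case 2: that rung is not in $I_-$.* Then levels $k,\dots,L$ are closed. One of $u_k,v_k$ has one of its level-$k$ links in $I_-$ and the other in $I_+$. Hence $\tau_{k-1}=\pm1$. Take $j=k-1$.

Now take the largest $j$ with these two properties. If $j=L$, Theorem 4.1(a) confines $\gamma_L$ to an interval of length $4r_L+L+3\delta\le15L$. Since $|\tau_L|\ge1$, the claim follows.

If $j<L$, then level $j+1$ is closed and $\tau_{j+1}=0$. Let $(a,u_{j+1})$ and $(v_{j+1},a')$ be links of this level in $I_+$. Then $\pi(a)-\pi(a')=\tau_{j+1}=0$. As $\tau_j\ne0$, it follows that $a=a'$. Theorem 4.1(c) gives $\gamma_{j+1}\le-2r_{j+1}$, and Theorem 4.1(a) then gives $|\gamma_j|\le2\delta$ throughout the iteration. Therefore $\alpha_t-\alpha_{t-1}\le4\delta$. □

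## 5. Lower bounds for a family of planar networks

The networks $H_L^+$ and $H_L^-$ consist of one ladder and two arcs of level 0, namely $(u_0,v_0)$ and $(v_0,u_0)$, each of cost $\frac23r_0$. The two networks have the same costs. The supplies of $H_L^\pm$ are

$$b(u_0)=\pm4^L,\qquad b(u_k)=-2\cdot4^{L-k},\qquad b(v_k)=4^{L-k}\quad(1\le k\le L),$$

and the root $v_0$ takes the balance.

There are $n=2L+2$ nodes and $5L+2$ arcs, and the stated data have $O(n)$ bits. The underlying graph is a chain of copies of $K_4$ glued along edges, so it is planar. Conditions (A1), (L1) and (L2) are immediate. Condition (A2) holds because the supplies outside the root are distinct powers of two in absolute value.

We first determine the optimal solution.

**Theorem 5.1.** *Each of $H_L^\pm$ has an optimal tree $T^*$ that consists of one arc of level 0 and, for every $k\ge1$, one level-$k$ link at each of $u_k$ and $v_k$. The gaps of $w^*$ satisfy $\pm\gamma_0^*\ge\frac23r_0$, $\gamma_k^*<0$ for $k\ge1$, and*

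$$\Big|\,|\gamma^*_k|-\tfrac23r_k\Big|\le(2k+1)\delta\qquad(0\le k\le L).\tag{5.1}$$

*Proof.* Make $(u_0,v_0)$ tight in $H_L^+$, and $(v_0,u_0)$ in $H_L^-$. For $k=1,\dots,L$, give $u_k$ the smallest and $v_k$ the largest potential allowed by the links of level $k$. Select a tight link at each of these nodes.

Then $\gamma_k^*$ lies between $|\gamma^*_{k-1}|-2r_k-2\delta$ and $|\gamma^*_{k-1}|-2r_k$. Since $\frac23r_{k-1}-2r_k=-\frac23r_k$, induction gives (5.1) and $\gamma_k^*<0$. In particular, the rung constraints hold.

Deleting a selected arc cuts off from the root one node together with some nodes of higher levels. That node determines the sign of their total supply, so the arc carries positive flow. Hence the tree is optimal. □

The next theorem converts an error in one gap into a number of iterations.

**Theorem 5.2.** *Let $T$ be a start of $H_L^\pm$ whose gaps satisfy $|\gamma_i-\gamma_i^*|\ge r_i/2$ for some $i$. Then $\rho(T)\ge2^{L-i-8}$.*

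*Proof.* We claim that, in an iteration whose interval contains a point $\alpha\in(0,r_i]$,

$$|\tau_i|\le2\log(10r_i/\alpha).\tag{5.2}$$

Let $P$ be the tree path between $u_i$ and $v_i$. Then $|\tau_i|$ is at most the number of arcs of $I_-$ on $P$. The pair $u_i,v_i$ separates the lower levels from the higher ones, so there are two cases.

*Case 1: all arcs of $P$ have level at most $i$.* We show by induction on $i$ that $|\tau_i|\le2$. This is clear if $P$ has at most two arcs. Otherwise $P$ consists of a link at $u_i$, a link at $v_i$, and the tree path between $u_{i-1}$ and $v_{i-1}$. The arcs of the latter have level at most $i-1$.

Deleting the link at $u_i$ cuts off only $u_i$ and nodes of higher levels. By (L1), this link is in $I_+$. The same holds for the link at $v_i$. Hence $|\tau_i|=|\tau_{i-1}|\le2$.

*Case 2: all arcs of $P$ have level greater than $i$.* Then $P$ contains at most two links of each level and at most one rung. An arc of $I_-$ has reduced cost $\alpha$. By Theorem 4.1(b), its level $k$ satisfies $\alpha\le5r_k$, that is, $k-i\le\log(5r_i/\alpha)$. Thus $|\tau_i|\le1+2\log(5r_i/\alpha)$.

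This proves (5.2). If $\alpha_\nu\le r_i/50$, then the total change of $\gamma_i$ along the path would be at most

$$\int_0^{r_i/50}2\log(10r_i/\alpha)\,d\alpha=\frac{r_i}{25}\log(500e)<\frac{r_i}2 .$$

Hence $\alpha_\nu>r_i/50$.

In every iteration, $I_-$ contains a ladder arc or an arc of level 0, and in the latter case $\tau_0\ne0$. Theorem 4.3 therefore applies to all iterations, and

$$\rho(T)\ge\frac{r_i}{750L}=\frac{2^{L-i}}{250}\ge2^{L-i-8}.\qquad\square$$

For a start $T$, let $\sigma(T)=\max_{(i,j)\in T}s_{ij}(w^*)$. We can now prove the first main result.

**Theorem 5.3.** *The networks $H_L^+$ and $H_L^-$ have the same starts, and there are at least $2^L$ of them. Under every tie-breaking rule, the following statements hold in each network.*

*(a) A start $T$ with $k\ge1$ arcs outside $T^*$ has $\rho(T)\ge2^{k/2-10}$.*

*(b) Every start has $\rho(T)\ge\sigma(T)/(2000n)$.*

*(c) For every $t\ge1$, the fraction of starts with $\rho(T)\le t$ is at most $2^{10}\,nt\,2^{-n/2}$.*

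*In addition, every start has $\rho(T)\ge2^{n/2-9}$ in at least one of the two networks.*

*Proof.* Let $T\ne T^*$ be a start and $w=w^{[T]}$. Let $j$ be the lowest level that contains an arc of $T\setminus T^*$, and consider such an arc.

* If it is the other arc of level 0, then $|\gamma_0-\gamma_0^*|\ge\frac43r_0$.
* If it is a rung, then $\gamma_j\ge2r_j$, while $\gamma^*_j<0$.
* Suppose it is a link $(a,u_j)$, while $T^*$ uses $(a',u_j)$. Tightness and feasibility give $w(a)-w(a')\ge-\delta$ and $w^*(a')-w^*(a)\ge-\delta$. By (5.1), the last difference must equal $|\gamma^*_{j-1}|$. Hence
$$|\gamma_{j-1}-\gamma_{j-1}^*|\ge\tfrac23r_{j-1}-2j\delta\ge r_{j-1}/2 .$$
A link leaving $v_j$ is treated symmetrically.

In all cases, Theorem 5.2 gives

$$\rho(T)\ge2^{L-j-8}=r_j/(768L).\tag{5.3}$$

The arcs of $T\setminus T^*$ form a forest on at most $2(L-j+2)$ nodes. So $k\le2(L-j)+3$, and (a) follows. By Theorem 4.1(b), and directly for level 0, we have $\sigma(T)\le5r_j$. This gives (b).

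To count starts, fix $\ell\in\{1,\dots,L\}$. Put $\lambda_k=-\min_a(c_{au_k}+c_{v_ka})$, where $a$ ranges over the nodes of level $k-1$. Every dual feasible vector satisfies $\gamma_k\ge\lambda_k$. Consider the subnetwork induced by the nodes of levels at least $\ell$. Call a spanning tree of it a *tail* if its potentials satisfy the dual constraints of the subnetwork and $\gamma_\ell\ge\lambda_\ell$.

Every tail extends to $2^\ell$ starts. Indeed, for $k=\ell,\dots,1$, add either both level-$k$ links entering $u_k$ or both level-$k$ links leaving $v_k$. Since $\gamma_k\ge\lambda_k$, the constraints of the other two links hold. The new gap satisfies $|\gamma_{k-1}|\le\delta$. Thus the arcs between $u_{k-1}$ and $v_{k-1}$ are feasible, and the construction can continue. Different tails give different starts. For $\ell=L$ the last rung is a tail, so there are at least $2^L$ starts.

Now let $\ell=L-9-\lfloor\log t\rfloor$. If $\ell<1$, then (c) is trivial. Otherwise, let $T$ be a start with $\rho(T)\le t$. By (5.3), its arcs of levels at most $\ell$ all belong to $T^*$, which has $2\ell+1$ such arcs. The other arcs of $T$ form a forest $F$ on the nodes of levels at least $\ell$. Each component of $F$ contains $u_\ell$ or $v_\ell$.

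* If $F$ is connected, it is a tail. Then $T$ is determined by $F$ and by which one of those $2\ell+1$ arcs it omits.
* If $F$ has two components, then $T$ contains all $2\ell+1$ arcs. Raise the potentials on the component of $u_\ell$ until an arc of the subnetwork leaving it becomes tight. This must happen, because of the rung of level $\ell$. Adding the tight arc gives a tail. So $F$ is a tail with one of its $2(L-\ell)+1$ arcs deleted.

Each tail therefore accounts for at most $n$ starts with $\rho(T)\le t$. Their fraction is at most $n2^{-\ell}\le2^{10}nt\,2^{-n/2}$, which is (c).

Finally, the values of $\gamma_0^*$ in the two networks differ by at least $\frac43r_0$. For every start, Theorem 5.2 applies with $i=0$ in at least one of them. □

## 6. Lower bounds for an extension of an arbitrary network

Let $G$ be any network that satisfies (A1) and (A2), with integer supplies and integer costs $|c_{ij}|\le C$, where $C\ge1$. Number its nodes $1,\dots,n$, with root 1. Choose $L$ with $2^L\ge2n^2C$, and put

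$$K=L\,2^{L-\lceil\log(nC)\rceil}.$$

Then $K\ge L2^L/(2nC)\ge n$.

Construct $\widehat G$ by multiplying the costs of $G$ by $K$ and attaching a ladder on $(u_0,v_0)=(i,1)$ for each $i=2,\dots,n$. The new network has $\hat n=n+2L(n-1)$ nodes and $m+5L(n-1)$ arcs.

To define its supplies, assign to the nodes other than the root numbers $e_i$ with absolute values $1,2,4,\dots,2^{\hat n-2}$. Along each ladder, let the absolute values decrease as the level increases. Take $e_i$ negative at the nodes $u_k$ with $k\ge1$, and positive at the others. Choose $e_1$ so that the sum is zero. With $b$ extended by zeros, set

$$\hat b=Mb+e,\qquad M=2^{\hat n-1}.$$

The second main result says that every fast start of $\widehat G$ contains the solution of $G$.

**Theorem 6.1.** *The network $\widehat G$ satisfies (A1) and (A2). For every start $T$ of $\widehat G$ and every tie-breaking rule, at least one of the following holds.*

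*(a) $\rho(T)>2^L/(100\,n\hat nC)$.*

*(b) For every node $i$ of $G$, the integer nearest to $w^{[T]}_i/K$ is the optimal potential $w_i^*$ of $G$.*

*Proof.* For a nonempty set $X$ that avoids the root, $0<|e(X)|<M$. Hence $\hat b(X)\ne0$, which gives (A2). Condition (L1) holds by the choice of $e$.

As $G$ is strongly connected, its dual constraints with the new costs imply

$$|y_i-y_1|\le(n-1)(KC+\delta)\le2nKC\le2r_0 .$$

This is (L2). Moreover, any vector that satisfies these constraints extends to every ladder by the rule

$$y(u_k)=\max\{y(u_{k-1}),y(v_{k-1})\}-r_k,\qquad y(v_k)=\min\{y(u_{k-1}),y(v_{k-1})\}+r_k ,$$

which keeps $|\gamma_k|\le2r_k$. So $\widehat G$ has a dual feasible vector. It is also strongly connected, and (A1) follows.

Next we compare the optimal dual solution $\hat w$ of $\widehat G$ with $w^*$. The flow of an optimal tree of $\widehat G$ is $Mx'+x''$, where $x'$ and $x''$ are the flows of that tree for the supplies $b$ and $e$. Since $x'$ is integral and $|x''_{ij}|<M$, we have $x'\ge0$. By complementary slackness, $\hat w$ maximizes $b^Ty$ over the dual feasible vectors of $\widehat G$. By the extension property, its restriction to $G$ is optimal for $G$ with the new costs.

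By (A2) for $G$, this restriction is the potential vector of an optimal tree $T'$ of $G$ with the new costs. Removing the cost perturbations changes each potential and each reduced cost of $T'$ by at most $n\delta<K$. Afterwards the reduced costs are multiples of $K$, so they are nonnegative. Thus $T'$ is optimal for the original costs, and

$$|\hat w_i/K-w_i^*|\le n\delta/K\le1/10\qquad(i=1,\dots,n).\tag{6.1}$$

Consider any iteration. Either $I_-$ contains an arc of some ladder, or it contains an arc $(i,j)$ of $G$. In the second case, $\pi_i$ or $\pi_j$ differs from $\pi_1=0$, so some ladder has $\tau_0\ne0$. Theorem 4.3 applies in both cases, and hence $\alpha_\nu\le15L\rho(T)$. Since $|\pi_i|\le\hat n$ in every iteration,

$$\frac{|w_i^{[T]}-\hat w_i|}{K}\le\frac{15L\hat n\,\rho(T)}{K}\le\frac{30\,n\hat nC\,\rho(T)}{2^L}.$$

If (a) fails, the right-hand side is at most $3/10$. Together with (6.1), this proves (b). □

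Fix an exponent $a$. Since $\hat n\le3nL$, some $L=O(\log(nC))$ makes the bound in (a) at least $\hat n^a$. Any procedure that finds a start of $\widehat G$ with at most $\hat n^a$ remaining iterations has therefore computed $w^*$, up to division and rounding. This is statement (ii) of the introduction. The supplies of $\widehat G$ have $O(\hat n)$ more bits than those of $G$.

## 7. Upper bounds

We now examine how much larger the number of iterations can be. The first theorem replaces the number of spanning trees by a single exponential.

**Theorem 7.1.** *In a network that satisfies (A1) and (A2) and has $p$ supply nodes, every start has $\rho(T)\le n^3\binom np$. For generic costs, DNEPSA therefore performs at most $n^32^n$ iterations.*

*Proof.* The set $I_-$ takes fewer than $n$ nonempty values during the run. Fix one of them, $I$. Form $G_I(\alpha)$ by adding, for each $(i,j)\in I$, a reversed copy $(j,i)$ of cost $\alpha-c_{ij}$. The reduced cost of this copy is $\alpha-s_{ij}$. Since $I\subseteq T$, the vector $w^{[T]}$ is dual feasible in $G_I(\alpha)$ for all $\alpha\ge0$.

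Let $X$ be a set with equally many supply and demand nodes. There are $\binom np$ such sets. Let $f_X(\alpha)$ be the minimum cost of a flow in $G_I(\alpha)$ in which each supply node of $X$ sends one unit, each demand node of $X$ receives one unit, and all other nodes are balanced. The minimum is attained by a system of at most $n/2$ simple paths. Hence $f_X$ is concave and piecewise linear on $[0,\infty)$, with integer slopes between $0$ and $n^2/2$. It has at most $n^2/2$ breakpoints.

It remains to show that each $\alpha_t>0$ chosen while $I_-=I$ is a breakpoint of some $f_X$. In the current tree, replace the arcs of $I$ by their reversed copies, which carry the negated flows. Add the entering arc, and send $\theta/2$ around its cycle $Z$. We obtain a subnetwork with exactly one cycle. All of its arcs carry positive flow and are tight at $y(\alpha_t)$.

Let $Z^+$ and $Z^-$ be the arcs of $Z$ oriented along and against the entering arc. The number of reversed copies in $Z^+$ minus the number in $Z^-$ is $d_{gh}<0$. In particular, both sets are nonempty. Call a node of $Z$ an *origin* if both of its cycle arcs leave it, and a *destination* if both enter it. Origins and destinations alternate around $Z$. Each of $Z^+$ and $Z^-$ is a system of directed paths that matches the origins to the destinations.

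From each origin, trace positive flow backwards until a supply node is reached. This gives a path, possibly of length zero, in the tree that hangs from the cycle at that origin. Likewise, trace flow forwards from each destination to a demand node. The hanging trees are disjoint, so the nodes reached are distinct. Let $X$ be the set of these nodes.

Adding the traced paths to $Z^+$ and to $Z^-$ gives two flows for $X$. Both use only tight arcs, so both are optimal at $\alpha_t$. Their costs are affine functions of $\alpha$ with different slopes. Hence $\alpha_t$ is a breakpoint of $f_X$. □

The next bound depends on the start. It shows that, for the integer versions of $H_L^\pm$, Theorem 5.3(b) is within a factor $O(n^3)$ of the largest possible value for all starts simultaneously.

**Theorem 7.2.** *Under (A1) and (A2), with integer costs, every start has $\rho(T)\le n^2\sigma(T)$.*

*Proof.* Let $x$ be the flow in iteration $t$. For every $y$ we have $b^Ty=\sum x_{ij}(c_{ij}-s_{ij}(y))$. Therefore

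$$0\ge b^Ty(\alpha_t)-b^Tw^*=\sum_{I_+}x_{ij}s_{ij}(w^*)+\sum_{I_-}|x_{ij}|\big(\alpha_t-s_{ij}(w^*)\big).$$

As $\emptyset\ne I_-\subseteq T$, this implies $\alpha_t\le\sigma(T)$. Each $\alpha_t$ is a fraction with denominator less than $n$. There are at most $n^2\sigma(T)$ such fractions in $(0,\sigma(T)]$. □

The last theorem shows that no generic instance is exponentially slow from all of its non-optimal starts.

**Theorem 7.3.** *Assume (A1), (A2) and generic costs. If exactly $j$ starts, including $T$, have dual objective value at least that of $T$, then $\nu(T)<n2^{j-1}$.*

*Proof.* The dual feasible region is a simple polytope, and its vertices correspond to the starts. Each of the $j$ trees, except the optimal one, differs in one arc from a better tree. Their union $E$ thus has at most $n+j-2$ arcs, and hence fewer than $2^{j-1}$ cycles.

Every arc used in the run is tight at some point $y(\alpha)$. The best vertex at which this arc is tight is at least as good as $y(\alpha)$, and so at least as good as $T$. The arc therefore belongs to $E$. Each $\alpha_t$ is determined by $I_-$ and a cycle of $E$. Hence $\nu(T)=\rho(T)<n2^{j-1}$. □

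## 8. Conclusions and future work

On nondegenerate networks with generic costs, the worst-case number of iterations of DNEPSA lies between $2^{n/2-O(1)}$ and $n^32^n$. A better starting tree cannot remove the exponential behavior cheaply. On the networks $H_L^\pm$, a polynomial number of iterations requires a start with only $O(\log n)$ non-optimal arcs. In general, a starting procedure that guarantees polynomially many iterations is itself an algorithm for the dual of the MCNFP. These results use large costs and supplies, and they do not contradict the experiments of [5] on random instances.

We have not determined the exact base of the exponential, which lies between $\sqrt2$ and $2$. Our lower bounds also use the fact that the direction vector gives the same weight to all arcs of $I_-$. It would be interesting to know whether weights adapted to the scale of each arc can improve the worst case.

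## References

[1] R.K. Ahuja, T.L. Magnanti and J.B. Orlin, *Network flows: theory, algorithms and applications*. Prentice Hall, Englewood Cliffs, NJ (1993).

[2] A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone. *Math. Oper. Res.* **26** (2001) 193–205.

[3] A.E. Black, Exponential lower bounds for many pivot rules for the simplex method. arXiv:2403.04886 (2024).

[4] Y. Disser and M. Skutella, The simplex algorithm is NP-mighty. arXiv:1311.5935 (2013).

[5] G. Geranis, K. Paparrizos and A. Sifaleras, On a dual network exterior point simplex type algorithm and its computational behavior. *RAIRO-Oper. Res.* **46** (2012) 211–234.

[6] F. Glover, D. Klingman and A. Napier, Basic dual feasible solutions for a class of generalized networks. *Oper. Res.* **20** (1972) 126–136.

[7] J. Hultz and D. Klingman, An advanced dual basic feasible solution for a class of capacitated generalized networks. *Oper. Res.* **24** (1976) 301–313.

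[8] V. Klee and G.J. Minty, How good is the simplex algorithm?, in *Inequalities III*, edited by O. Shisha. Academic Press, New York (1972) 159–175.

[9] K.G. Murty, Computational complexity of parametric linear programming. *Math. Program.* **19** (1980) 213–219.

[10] J.B. Orlin, S.A. Plotkin and É. Tardos, Polynomial dual network simplex algorithms. *Math. Program.* **60** (1993) 255–276.

[11] K. Paparrizos, An exterior point simplex algorithm for (general) linear programming problems. *Ann. Oper. Res.* **46–47** (1993) 497–508.

[12] K. Paparrizos, N. Samaras and A. Sifaleras, Exterior point simplex-type algorithms for linear and network optimization problems. *Ann. Oper. Res.* **229** (2015) 607–633.

[13] F. Parker, D.A. Ripsman, E. Springer and K. Ghobadi, Learning warm starts for the simplex method from measured solver cost. arXiv:2610.20892 (2026).

[14] N. Zadeh, A bad network problem for the simplex method and other minimum cost flow algorithms. *Math. Program.* **5** (1973) 255–266.
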